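# Minimax-Optimal Recovery Regret for Dynamic Model Predictive Shielding with a Finite Planning Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Model Predictive Shielding (DMPS) replaces the unsafe actions of a learned policy with actions found by a local planner. Banerjee, Rahmani, Biswas and Dillig bound its recovery regret by $O(\epsilon\gamma^n)$, where $n$ is the planning horizon and $\epsilon$ is the error of the critic. Their bound holds only in the limit of an infinite planning budget, and it assumes a uniformly convergent planner. We determine the minimax recovery regret with $m$ simulator calls, up to constant factors, for Lipschitz systems with continuous actions, hard constraints satisfying a margin condition, and unrestricted state dimension. It equals $\Theta(\epsilon\gamma^{\min\{n,h\}})$ for an explicit *effective horizon* $h$ of order $\sqrt{\log m}$. The upper bound is attained by a deterministic planner that gradually forgets the precision of earlier actions. The lower bound holds for all adaptive randomized planners. We also remove a factor of $n$ from the original bound for unbounded state spaces.

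## 1 Introduction

Provably safe reinforcement learning requires that the agent never enter an unsafe state. Model Predictive Shielding (MPS) [3] enforces this by accepting an action only if a backup policy can keep the resulting state safe. Because the backup policy ignores the task, its interventions can be costly. DMPS [2] therefore intervenes with an $n$-step plan, evaluated with the help of a learned critic. The value lost in these interventions is called *recovery regret*.

The main theorem of [2] states that $\lim_{m\to\infty}RR=O(\gamma^n)$, where $m$ is the planner's budget. Its extended form gives $O(\epsilon\gamma^n)$ for an $\epsilon$-accurate critic, and $O(n\gamma^n)$ for Lipschitz action values on an unbounded state space. The theorem assumes that the planner's optimization error tends to zero uniformly over states. It gives no guarantee for any finite budget.

We replace this limit by matching finite-budget bounds. The difficulty is that hard constraints can make the optimal value discontinuous, so nearby states need not be interchangeable. Our planner merges *action histories* instead of states, using partitions that become coarser with depth. Every plan it keeps is an exactly simulated trajectory, and the nesting of the partitions prevents merging errors from accumulating.

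This paper makes three contributions. First, we construct a safe planner with an explicit regret bound that is independent of the state dimension. Second, we prove a matching lower bound and derive the exact rates, including logarithmic factors and the cost of the safety constraint. The rates also improve on worst-case guarantees for unconstrained continuous-action planning. Lastly, we show that clipping the critic improves the $O(n\gamma^n)$ bound of [2] to $O(\gamma^n)$, with no added assumption on the MDP.

## 2 Related Work

***Safety Shielding.*** Shields for reinforcement learning go back to [1], and MPS [3] computes them online by simulation. Recent work extends recovery-based shielding to Gaussian process models [10]. The planner-based shield and the notion of recovery regret are due to [2]. The term $2\epsilon\gamma^n$ in that analysis, and in ours, is the standard lookahead error [5].

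***Planning with a Budget.*** For finite action sets, regret rates are given in [6, 11], and Belomestny [4] obtains exact exponents for value estimation in fixed dimension. For continuous actions, the closest work is by Buşoniu, Páll and Munos [7]. They assume $\gamma L<1$, where $L$ is the Lipschitz constant of the dynamics, and bound regret by the diameters of boxes of action sequences. This gives worst-case rates of the form $\exp(-c\sqrt{\log m})$, and faster rates on easy instances. POLY-HOOT [13] allows noisy rewards and bounds the bias of its value estimate by $O(m^{-\zeta})+\epsilon\gamma^n$ at fixed depth. Neither [7] nor [13] treats hard state constraints, and we know of no earlier matching lower bound for this problem.

***Merging Trajectories.*** Kinodynamic planners [12, 14] prune trajectories that end in nearby states and compete with trajectories of positive clearance. We borrow this use of clearance. Like grid-based dynamic programming [8], merging by state has a cost that depends on the state dimension. Keeping one survivor per class of histories, with coarser partitions for older symbols, is the idea of *reduced-state sequence estimation*, due to Eyuboğlu and Qureshi [9]. Hiding a bump from a query algorithm is also classical [15]. Our contribution is the resolution schedule for discounted planning, its analysis under constraints, and the matching constructions.

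## 3 Preliminaries

***MDP.*** The state space is $\mathcal S\subseteq\mathbb R^d$, with any norm $\|\cdot\|$. The action space is $\mathcal A=[0,1]^p$, with the maximum norm $|\cdot|$. Transitions $T$ are deterministic, rewards $R$ are bounded and nonnegative, and the discount factor is $\gamma\in(0,1)$. We write $x_+=\max\{x,0\}$.

***Recoverability.*** The recoverable set $\mathcal C\subseteq\mathcal S$ consists of safe states, contains the initial state, and is closed under a backup policy. A pair $(s,a)$ is *feasible* if $s\in\mathcal C$ and $T(s,a)\in\mathcal C$.

***Values.*** For $s\in\mathcal C$, let $V^*(s)$ be the supremum of the discounted return over trajectories from $s$ that remain in $\mathcal C$. For feasible pairs, let $Q^*(s,a)=R(s,a)+\gamma V^*(T(s,a))$. The proof in [2] also needs this comparator, since it treats the optimal action sequence as admissible for the planner.

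***Clearance.*** A trajectory has clearance $\delta>0$ if each state $s_t$ with $t\ge1$ is at distance at least $\delta$ from $\mathcal S\setminus\mathcal C$. Let $V_\delta(s)$ be the supremum of the return over such trajectories from $s$, or $0$ if there are none. The cost of clearance is
$$\Gamma_\delta(s)=V^*(s)-V_\delta(s).$$

## 4 Dynamic Model Predictive Shielding

A state $s\in\mathcal C$ is *triggered* if the learned policy proposes an infeasible action there. At a triggered state the shield runs a planner, which returns a feasible action or the symbol $\bot$. In the second case the backup action is used. By induction, the agent never leaves $\mathcal C$.

The planner has access to a critic $Q$. A *call* at $(s',a)$ returns $T(s',a)$, $R(s',a)$, $Q(s',a)$, and whether $T(s',a)\in\mathcal C$. An *$(n,m)$-planner* started at $s$ makes at most $m$ calls, each at a state reachable from $s$ in at most $n$ steps. We allow $n=\infty$. The planner may be adaptive and randomized. It may know $\mathcal S$, both policies, and the parameters below.

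***Example.*** Suppose the dynamics are nonexpansive and the target error is $\xi$. Evaluating the first reward requires $a_0$ to precision about $\xi$. The reward at time $t$ is discounted, so it requires $a_0,\dots,a_t$ only to precision about $\xi\gamma^{-t}$. A search tree nevertheless keeps a separate subtree for each finely resolved value of $a_0$. Our planner removes this duplication.

### 4.1 Recovery Regret

Along the shielded trajectory, the recovery regret of [2] is
$$RR=(1-\gamma)\,\mathbb E\sum_{t\ge0}\gamma^t\,\mathbb I[s_t\text{ is triggered}]\,\bigl(V^*(s_t)-Q^*(s_t,a_t)\bigr).$$

Fix $L\ge1$, $\epsilon>0$, $B\ge0$ and $\nu>0$. We use three assumptions.

- **(A1) Regularity.** We have $\|T(s,a)-T(s',a')\|\le L\|s-s'\|+|a-a'|$. Both $R$ and $Q$ are $1$-Lipschitz for the metric $\|s-s'\|+|a-a'|$.
- **(A2) Critic accuracy.** We have $|Q-Q^*|\le\epsilon$ on feasible pairs.
- **(A3) Margin.** At every triggered state, $\Gamma_\delta(s)\le B\delta^\nu$ for $0<\delta\le1/16$.

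The unit constants in (A1), and the condition $\epsilon\le1/128$ used below, can be arranged by rescaling the norm, the rewards and the critic. Without an informative critic, one may take $Q=0$ and $\epsilon=\sup R/(1-\gamma)$. When $B>0$, optimal trajectories may touch the boundary of $\mathcal C$. The case $B=0$ includes unconstrained planning. We do not assume that $V^*$ is continuous.

The minimax recovery regret is
$$RR^*(n,m)=\inf_{(n,m)\text{-planners}}\ \sup_{\text{instances}}RR.$$
The supremum covers all instances satisfying (A1)–(A3), including all dimensions, norms, learned policies and backup policies.

## 5 Shielding with a Finite Budget

### 5.1 Planning Optimal Recovery

For $t\ge0$, define the nondecreasing sequences
$$u_t=L^{t/2}\,m^{-1/(p(t+1))},\qquad w_t=(t+1)\,u_t.$$
Up to constants, $w_t$ is the finest resolution at which $m$ calls can cover the outcomes of $t+1$ actions. The *effective horizon* is
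$$h=\max\Bigl\{\tau\ge0:\ \sum_{t=0}^{\tau}\gamma^tw_t+Bw_\tau^\nu\le\epsilon\gamma^\tau\Bigr\}.\tag{1}$$
We assume that $\tau=0$ qualifies, that is,
$$m^{-1/p}+Bm^{-\nu/p}\le\epsilon\le1/128.\tag{2}$$
This says that the budget suffices to choose a single action as accurately as the critic can evaluate it. The left side of the inequality in (1) is positive and increasing, while the right side decreases to zero. Hence $h$ is finite, and the inequality holds exactly for $\tau\le h$.

**Theorem 5.1 (Simplified).** *Under (2), for every horizon $n$,*
$$RR^*(n,m)=\Theta\bigl(\epsilon\,\gamma^{\min\{n,h\}}\bigr).$$
*The constants depend only on $\gamma$, $L$ and $\nu$. Algorithm 1 attains the upper bound.*

The extended statement and its proof are in Appendix A.1. As $m\to\infty$ we have $h\to\infty$. The theorem therefore recovers the rate $\epsilon\gamma^n$ of [2], shows that it is optimal, and identifies the budget at which it is reached.

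### 5.2 Planning Algorithm

Call a depth $t$ *active* if $t\le n$ and $u_t\le1/2$. For active $t$ and $0\le i\le t$, let
$$N_{t,i}=\text{the largest of }1,2,4,\dots\text{ not exceeding }\frac{L^{t-i}}{2u_t}.$$
Let $\mathcal G_{t,i}$ be the partition of $\mathcal A$ into dyadic cubes of side $1/N_{t,i}$. This is the precision with which $a_i$ is remembered at depth $t$. For an action sequence executed from $s_0=s$, write $G_t=\sum_{i<t}\gamma^iR(s_i,a_i)$.

**Algorithm 1: Recovery Planning with Progressive Forgetting**

1. Let $P_{-1}$ contain only the empty plan.
2. For each active depth $t=0,1,\dots$:
   - **Merge.** Group the plans $a_{0:t-1}\in P_{t-1}$ by the cubes of $\mathcal G_{t,0},\dots,\mathcal G_{t,t-1}$ that contain their respective actions. Keep one plan with the largest $G_t$ from each group.
   - **Extend.** Extend each kept plan by every cube center $a_t$ of $\mathcal G_{t,t}$, using one call per extension. Let $P_t$ contain the extensions with $s_{t+1}\in\mathcal C$.
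   - **Score.** Give each plan in $P_t$ the score $G_t+\gamma^t\bigl(Q(s_t,a_t)-\epsilon\bigr)$.
3. Return the first action of a plan with the highest score over all depths. Return $\bot$ if no plan was scored.

Every returned action has been checked for feasibility, so safety does not depend on (A1)–(A3). The algorithm does not use $d$, the norm, $B$ or $\nu$.

## 6 Analysis

Write $g=\log(1/\gamma)$, $\ell=\log L$ and $M=(\log m)/p$. Define
$$Y=M^{3/4}\exp\Bigl(-\sqrt{2(2g-\ell)M}\Bigr),\qquad Z(\mu)=M^{g/(2\mu)}\exp\Bigl(-g\sqrt{2M/\mu}\Bigr).$$

**Corollary 6.1.** *Fix $\gamma,L,p,\epsilon,B,\nu$, with $\epsilon\le1/128$, and let $m\to\infty$ with $n\ge h$. Up to constant factors, $RR^*(n,m)$ is as follows.*

| | $B=0$ | $B>0$ |
|---|---|---|
| $\gamma L\le1$ | $Y$ | $Y+Z(\ell+2g/\nu)$ |
| $\gamma L>1$ | $Z(\ell)$ | $Z(\ell+2g/\nu)$ |

The proof is in Appendix A.2.

***Required Budget.*** Inverting these rates shows that the least budget giving regret $O(\gamma^n)$ satisfies
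$$\log m=(1+o(1))\,\mu^*pn^2/2\qquad(n\to\infty).$$
For $B=0$, we have $\mu^*=g^2/(2g-\ell)$ if $\gamma L\le1$, and $\mu^*=\ell$ otherwise. For $B>0$, $\mu^*$ is the maximum of this value and $\ell+2g/\nu$. Thus the budget $\exp(O(n))$ of a tree with fixed branching factor is insufficient in the worst case, however it is spent.

***Cost of Safety.*** Take $L=1$ and $B>0$. For $\nu>4$, the constraint does not change the order of the regret. For $\nu<4$, it changes the leading exponent. At $\nu=1$, it raises the required budget to the power $4+o(1)$.

***Comparison with Box Partitions.*** The boxes of [7] are measured in a multiple of the metric $\sum_t\gamma^t|a_t-a'_t|$. In this metric, every cover of the action sequences by $m$ sets contains a set of diameter $\Omega(\exp(-\sqrt{2gM}))$ (Appendix A.2). Our rate $Y$ has a strictly better exponent whenever $\gamma L<1$, since then $2g-\ell>g$. For nonexpansive dynamics, Algorithm 1 needs only $m^{1/2+o(1)}$ calls to reach that level of accuracy.

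## 7 Limitations

### 7.1 Assumptions

As in [2], the model is exact and deterministic, and the comparator remains recoverable. Theorem 5.1 uses (A1) and (A3) in place of the assumed convergence of the planner. Part 1 of Theorem A.1 does not need (A3). Contracting systems are covered by the upper bound with $L=1$, but we do not claim optimality for that subclass. The lower bound concerns planners without data from earlier episodes.

### 7.2 State Dimension

The hard instances have dimension $1+p(\min\{n,h+1\}+2)$ and use a sum norm. If a small dimension is fixed while $m\to\infty$, state grids can give faster rates. Our result determines the best guarantee that is uniform in the dimension and the norm.

### 7.3 Computational Overhead

Apart from its calls, Algorithm 1 runs in time nearly linear in $m$. Each call includes one recoverability test. The algorithm needs upper bounds on $L$ and $\epsilon$, and it does not exploit easy instances. We report no experiments.

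## 8 Conclusions

We determined the minimax recovery regret of dynamic shielding as a joint function of the horizon, the budget, the critic error and the safety margin. Increasing the horizon reduces the regret at rate $\gamma^n$ until the effective horizon is reached. Beyond that point, it improves the worst case by at most a constant factor.

## A Supplemental Materials

### A.1 Proof of Theorem 5.1

**Theorem A.1.**

1. *Algorithm 1 is an $(n,m)$-planner. Under (A1) and (A2), let $\hat a$ be the resulting action at $s\in\mathcal C$. For every active depth $\tau$,*
$$V^*(s)-Q^*(s,\hat a)\le2\epsilon\gamma^\tau+4\sum_{t=0}^\tau\gamma^tw_t+\Gamma_{4w_\tau}(s).$$

2. *Under (A1)–(A3) and (2), Algorithm 1 has*
$$RR\le\bigl(2+\max\{4,4^\nu\}\bigr)\,\epsilon\gamma^{\min\{n,h\}}.$$

3. *Under (2), for every $(n,m)$-planner there is an instance with compact state space, satisfying (A1)–(A3), on which*
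$$RR\ge\frac{(1-\gamma)\gamma^2}{176\,L\cdot44^\nu}\,\epsilon\gamma^{\min\{n,h\}}.$$
*This holds even if the planner is given $T$ and $Q$.*

4. *Drop (A1)–(A3), and allow unbounded rewards of either sign and any action set of diameter $d_A$. Suppose $Q^*$ is finite and $K$-Lipschitz on feasible pairs, and $\|T(s,a)-s\|\le d_T$. Set $E=\gamma K(d_T+d_A)/(1-\gamma)$, and let $\tilde Q$ be any critic clipped to the interval $R/(1-\gamma)\pm E$. A planner that maximizes $G_n+\gamma^n\tilde Q(s_n,a_n)$ over feasible plans to within $\xi$ has*
$$RR\le4E\gamma^n+\xi.$$

For two action sequences, define
$$D_t(a,a')=\sum_{i=0}^tL^{t-i}|a_i-a_i'|.$$
Call them *$t$-equivalent* if $a_i$ and $a_i'$ lie in the same cube of $\mathcal G_{t,i}$ for every $i\le t$. We begin with the properties of the partitions.

**Lemma A.2.** *Let $t$ be active.*

*(a) We have $\prod_{i\le t}N_{t,i}^p\le2^{-p(t+1)}m$.*

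*(b) For $i<t$, each cube of $\mathcal G_{t-1,i}$ lies in a cube of $\mathcal G_{t,i}$.*

*(c) Assume (A1), and execute two $t$-equivalent sequences from the same state. Their states at time $t+1$ are at distance less than $4w_t$. Their values of $R$ at time $t$ differ by less than $4w_t$, as do their values of $Q$.*

*Proof.* (a) Since $u_t^{t+1}=L^{t(t+1)/2}m^{-1/p}$,
$$\prod_{i\le t}N_{t,i}\le L^{t(t+1)/2}(2u_t)^{-(t+1)}=2^{-(t+1)}m^{1/p}.$$

(b) For $t\ge1$, direct substitution gives
$$\frac{u_t}{u_{t-1}}=L^{1/2}m^{1/(pt(t+1))}=L\,u_t^{-1/t}.\tag{3}$$
As $u_t\le1$, we get $u_t\ge Lu_{t-1}$, and so $N_{t,i}\le N_{t-1,i}$. Dyadic partitions are nested.

(c) We have $N_{t,i}>L^{t-i}/(4u_t)$. Each of the $t+1$ terms of $D_t$ is therefore less than $4u_t$, so $D_t<4w_t$. By (A1) and induction, $\|s_{j+1}-s'_{j+1}\|\le D_j$ for every $j\le t$. With $D_{-1}=0$ and $L\ge1$,
$$\|s_t-s_t'\|+|a_t-a_t'|\le D_{t-1}+|a_t-a_t'|\le D_t.$$
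The claims for $R$ and $Q$ follow from (A1). ∎

**Lemma A.3 (Part 1 of Theorem A.1).** *Algorithm 1 respects the budget and satisfies the pointwise bound.*

*Proof.* At depth $t$ the algorithm makes at most $\prod_{i\le t}N_{t,i}^p$ calls. By Lemma A.2(a), the total is at most $m$. All calls are at depth at most $n$.

Every scored plan $a_{0:t}$ is feasible. Hence (A2) gives
$$Q^*(s,a_0)\ge G_t+\gamma^tQ^*(s_t,a_t)\ge\operatorname{score}(a_{0:t}).\tag{4}$$

If no trajectory from $s$ has clearance $4w_\tau$, then $\Gamma_{4w_\tau}(s)=V^*(s)$, and the bound follows from $Q^*\ge0$. Otherwise, fix any such trajectory $(\bar s_t,\bar a_t)_{t\ge0}$, with return $\bar V$. We claim that for each $t\le\tau$, the set $P_t$ contains a plan $x^t$ that is $t$-equivalent to $\bar a$ and satisfies
$$G_t(x^t)\ge G_t(\bar a)-4\sum_{i<t}\gamma^iw_i.\tag{5}$$

We argue by induction. We first find a plan $y$, kept by the merge at depth $t$, that satisfies (5) and shares with $\bar a$ its cube of $\mathcal G_{t,i}$ for every $i<t$. For $t=0$, take the empty plan.

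For $t\ge1$, Lemma A.2(c) shows that the last reward of $x^{t-1}$ is within $4w_{t-1}$ of $R(\bar s_{t-1},\bar a_{t-1})$. With the induction hypothesis, this gives
$$G_t(x^{t-1})\ge G_t(\bar a)-4\sum_{i<t}\gamma^iw_i.$$
By Lemma A.2(b), $x^{t-1}$ shares the required cubes with $\bar a$. Let $y$ be the survivor of its group. Then $y$ shares the same cubes, and $G_t(y)\ge G_t(x^{t-1})$.

Now extend $y$ by the center of the cube of $\mathcal G_{t,t}$ containing $\bar a_t$. The resulting plan $x^t$ is $t$-equivalent to $\bar a$ and satisfies (5). Its final state is at distance less than $4w_t\le4w_\tau$ from $\bar s_{t+1}$, so it lies in $\mathcal C$. Thus $x^t\in P_t$, which proves the claim.

Using (5), Lemma A.2(c), and (A2) at $(\bar s_\tau,\bar a_\tau)$,
$$
\begin{aligned}
\operatorname{score}(x^\tau)&\ge G_\tau(\bar a)+\gamma^\tau Q^*(\bar s_\tau,\bar a_\tau)-2\epsilon\gamma^\tau-4\sum_{t\le\tau}\gamma^tw_t\\
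&\ge\bar V-2\epsilon\gamma^\tau-4\sum_{t\le\tau}\gamma^tw_t.
\end{aligned}
$$
The selected plan scores at least as much. Apply (4) and take the supremum over the comparison trajectory. ∎

**Lemma A.4 (Part 2 of Theorem A.1).** *Algorithm 1 satisfies the stated bound on $RR$.*

*Proof.* Let $\tau=\min\{n,h\}$. The inequality in (1) holds at $\tau$, so $u_\tau\le w_\tau\le\epsilon\le1/128$. Hence $\tau$ is active and (A3) applies with $\delta=4w_\tau$. By Part 1, the loss at each triggered state is at most
$$2\epsilon\gamma^\tau+4\sum_{t\le\tau}\gamma^tw_t+4^\nu Bw_\tau^\nu\le\bigl(2+\max\{4,4^\nu\}\bigr)\epsilon\gamma^\tau.$$
The weights in the definition of $RR$ sum to at most one. ∎

The lower bound rests on a volume estimate.

**Lemma A.5.** *Let $\theta_0,\dots,\theta_t$ be independent and uniform on $[0,1/2]^p$. For every fixed $a_{0:t}$,*
$$\Pr\bigl[D_t(a,\theta)<w_t/44\bigr]\le\frac1{4m}.$$

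*Proof.* Put $q=t+1$ and $r=w_t/44$. We have
$$\mathbb I[D_t<r]\le\exp\bigl(pq(1-D_t/r)\bigr),\qquad pD_t\ge\sum_{i\le t}\sum_{j\le p}L^{t-i}|a_{ij}-\theta_{ij}|.$$
Each coordinate $\theta_{ij}$ has density at most $2$, so
$$\mathbb E\exp\bigl(-qL^{t-i}|a_{ij}-\theta_{ij}|/r\bigr)\le\frac{4r}{qL^{t-i}}.$$
By independence, the probability is at most
$$\Bigl(\frac{4er}{qL^{t/2}}\Bigr)^{pq}=\frac{(e/11)^{pq}}m\le\frac1{4m}.\qquad∎$$

**Lemma A.6 (Part 3 of Theorem A.1).** *Every $(n,m)$-planner satisfies the stated lower bound on some instance.*

*Proof.* Let $k=\min\{n,h+1\}$.

**Dynamics.** A state $(t,x)$ consists of a clock $t$ and a register $x=(x_0,\dots,x_{k+1})\in(\mathbb R^p)^{k+2}$. Use the norm $|t|+\sum_j|x_j|$, and set
$$T((t,x),a)=\bigl(\min\{t+1,k+3\},\ (a,Lx_0,\dots,Lx_k)\bigr).$$
This map satisfies (A1). Let $\mathcal S$ be the compact set of states reachable from the origin $o$, which is the initial state. Set $Q=0$.

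A state with clock $t\le k+2$ determines its action history $a_{0:t-1}$. We therefore identify a pair $(s,a)$ at that clock with the sequence $a_{0:t}$, where $a_t=a$. Two such pairs satisfy
$$D_t=L\|s-s'\|+|a-a'|.\tag{6}$$
States with different clocks are at distance at least $1$. All rewards below lie in $[0,1]$, so their Lipschitz property needs checking only at equal clocks.

**Policies.** Let $\mathbf 1=(1,\dots,1)$, and declare $T(o,\mathbf 1)$ unsafe. Case 3 adds further unsafe states. In all cases, every unsafe state has $|x_0|>1/2$, so the action $0$ always leads to a safe state. Let the backup policy play $0$, and let $\mathcal C$ be the set of all safe states. Let the learned policy play $\mathbf 1$ at $o$ and $0$ elsewhere. Then $o$ is the only triggered state, and
$$RR=(1-\gamma)\,\mathbb E\bigl[V^*(o)-Q^*(o,\hat a)\bigr].\tag{7}$$

Draw $\theta_0,\dots,\theta_k$ independently and uniformly from $[0,1/2]^p$. Any trajectory beginning with $\theta_0$ stays at distance at least $1/2$ from $T(o,\mathbf 1)$. In each case we construct an instance depending on $\theta$, and a null instance not depending on $\theta$, with two properties:

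- (i) Any fixed permitted call has different answers in the two instances with probability at most $1/(4m)$.
- (ii) In the $\theta$-instance, $Q^*(o,a)=0$ for every feasible $a$ with $|a-\theta_0|\ge1/16$.

Rewards are zero unless specified. If $n>h$, then $k=h+1$ violates the inequality in (1). The following cases are therefore exhaustive.

**Case 1: $n\le h$.** Here $k=n$. At clock $n+1$, give reward $(\epsilon-|a_0-\theta_0|)_+$. The register contains $L^na_0$, so this reward is $1$-Lipschitz. Also $0\le Q^*\le\epsilon$, which gives (A2).

Any trajectory beginning with $\theta_0$ is optimal and has clearance $1/2$. Hence (A3) holds, and
$$V^*(o)=\epsilon\gamma^{n+1}.$$
The null instance has zero rewards. No permitted call is at clock $n+1$, which gives (i). Property (ii) follows from $\epsilon\le1/16$.

**Case 2: $n>h$ and $S:=\sum_{t\le k}\gamma^tw_t\ge\epsilon\gamma^k/2$.** For $t\le k$, set $r_t=\epsilon\gamma^kw_t/(88S)$. Then
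$$r_t\le\frac{w_t}{44},\qquad\sum_{t\le k}\gamma^tr_t=\frac{\epsilon\gamma^k}{88},\qquad r_t\le\frac{\epsilon}{88}.$$
At each clock $t\le k$, give reward $(r_t-D_t(a,\theta))_+/L$. This is $1$-Lipschitz by (6). The return from clock $t\le k$ is at most $\gamma^{-t}\epsilon\gamma^k/88\le\epsilon$, so (A2) holds.

Following $\theta$ maximizes every reward simultaneously and has clearance $1/2$. Hence (A3) holds, and
$$V^*(o)=\frac{\epsilon\gamma^{h+1}}{88L}.$$
The null instance has zero rewards. A call at clock $t\le k$ distinguishes the instances only if $D_t(a,\theta)<r_t$, and later calls never do. Lemma A.5 gives (i). Property (ii) follows from $D_t(a,\theta)\ge|a_0-\theta_0|$ and $r_t\le1/16$.

**Case 3: $n>h$ and $Bw_k^\nu\ge\epsilon\gamma^k/2$.** Set
$$r=\min\{w_k/44,\ 1/16\},\qquad\eta=44^{-\nu}\epsilon/2.$$
At clock $k+1$, give reward $\eta\,(2|a_{k+1}|-1)_+$. Declare a state with clock $k+2$ unsafe if its history satisfies
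$$|a_{k+1}|>1/2\quad\text{and}\quad D_k(a,\theta)\ge r.$$
Reward can then be collected safely only through a gate of radius $r$ around $\theta$. Since $r\le1/16$, this gives (ii). The reward is $1$-Lipschitz because $2\eta\le1$, and (A2) holds because $0\le Q^*\le\eta\le\epsilon$.

The sequence $(\theta_0,\dots,\theta_k,\mathbf 1,0,0,\dots)$ is optimal and has clearance $r$. Thus
$$V^*(o)=\eta\gamma^{k+1}=44^{-\nu}\epsilon\gamma^{h+2}/2,$$
and $\Gamma_\delta(o)=0$ for $\delta\le r$. If $r<\delta\le1/16$, then $r=w_k/44$, and
$$\Gamma_\delta(o)\le\eta\gamma^{k+1}\le44^{-\nu}Bw_k^\nu=Br^\nu\le B\delta^\nu.$$
So (A3) holds.

The null instance has the same rewards but a closed gate: every state with clock $k+2$ and $|a_{k+1}|>1/2$ is unsafe. A call distinguishes the instances only if it is at clock $k+1$ and has $D_k(a,\theta)<r$. Lemma A.5 gives (i).

**Conclusion.** Each null instance has $Q^*=0$ on feasible pairs and satisfies (A1)–(A3). Fix the planner's random seed and run it on the null instance. This fixes at most $m$ calls and an action $\hat a$, none of which depend on $\theta$.

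By (i), with probability at least $3/4$ the $\theta$-instance answers all these calls identically. The planner then produces the same action. Moreover,
$$\Pr\bigl[|\hat a-\theta_0|<1/16\bigr]\le4^{-p}\le1/4.$$
By (ii), the planner loses all of $V^*(o)$ with probability at least $1/2$. Averaging over the seed and using (7), some $\theta$ has $RR\ge(1-\gamma)V^*(o)/2$. Each of the three values of $V^*(o)$ gives the stated bound. Neither $T$ nor $Q$ depends on $\theta$, so revealing them changes nothing. ∎

**Lemma A.7 (Part 4 of Theorem A.1).** *The clipped critic gives $RR\le4E\gamma^n+\xi$.*

*Proof.* Let $(s,a)$ be feasible and let $s'=T(s,a)$. The value $V^*(s')$ is the supremum of $Q^*(s',a')$ over feasible $a'$. Hence $|V^*(s')-Q^*(s,a)|\le K(d_T+d_A)$. By the definition of $Q^*$,
$$(1-\gamma)Q^*(s,a)-R(s,a)=\gamma\bigl(V^*(s')-Q^*(s,a)\bigr).$$
So $|Q^*-R/(1-\gamma)|\le E$, and therefore $|\tilde Q-Q^*|\le2E$ on feasible pairs.

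Let $J=G_n+\gamma^n\tilde Q(s_n,a_n)$. Its supremum over feasible plans is at least $V^*(s)-2E\gamma^n$. As in (4), the returned plan satisfies
$$Q^*(s,a_0)\ge J-2E\gamma^n\ge V^*(s)-4E\gamma^n-\xi.$$
Averaging over triggered states proves the claim. ∎

For the asymptotically optimal planners assumed in [2], $\xi\to0$ almost surely. Part 4 then gives $O(\gamma^n)$ in place of $O(n\gamma^n)$.

### A.2 Proof of Corollary 6.1

We write $\asymp$ for equality up to constants independent of $m$. Condition (2) holds for all large $m$.

***Separating the two terms.*** For a positive nondecreasing sequence $F$ with $F_0\le\epsilon$, let $h(F)$ be the last index with $F_\tau\le\epsilon\gamma^\tau$. Define $\Psi(F)=\inf_\tau(\epsilon\gamma^\tau+F_\tau)$. Considering $\tau\le h(F)$ and $\tau>h(F)$ separately gives
$$\epsilon\gamma^{h(F)+1}\le\Psi(F)\le2\epsilon\gamma^{h(F)}.$$
We also have
$$\max\{\Psi(F),\Psi(F')\}\le\Psi(F+F')\le\Psi(F)+\Psi(F').$$
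For the second inequality, use the smaller of two nearly optimal indices. By Theorem 5.1, it suffices to evaluate $\Psi$ separately for $S_\tau=\sum_{t\le\tau}\gamma^tw_t$ and, when $B>0$, for $Bw_\tau^\nu$.

***A level crossing.*** Let $f_\mu(q)=\log q+\mu q/2-M/q$, so that $\log w_t=f_\ell(t+1)-\ell/2$. For $\mu>0$, set $q_0=\sqrt{2M/\mu}$ and $q_1=q_0-(\log q_0)/\mu$. Then
$$f_\mu(q_1)=\log q_1-\tfrac12(1+q_0/q_1)\log q_0=o(1).$$
Since $f_\mu'\ge\mu/2$, the function $f_\mu$ crosses any fixed level at $q_1+O(1)$. Furthermore, $\gamma^{q_1}\asymp Z(\mu)$.

***The safety term.*** The inequality $Bw_\tau^\nu\le\epsilon\gamma^\tau$ says that $f_{\ell+2g/\nu}(\tau+1)$ is at most a fixed constant. This term therefore contributes $Z(\ell+2g/\nu)$.

***The reward term for $\gamma L>1$.*** If $S_\tau\le\epsilon\gamma^\tau$, then $w_\tau\le\epsilon$. Conversely, suppose $w_\tau\le\epsilon(1-1/(\gamma L))$. Then (3) gives $w_t\ge Lw_{t-1}$ for $1\le t\le\tau$, and summing a geometric series gives $S_\tau\le\epsilon\gamma^\tau$. So $h(S)$ lies, up to $O(1)$, between two fixed-level crossings of $f_\ell$. Hence $\Psi(S)\asymp Z(\ell)$. When $B>0$, this is dominated by $Z(\ell+2g/\nu)$.

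***The reward term for $\gamma L\le1$.*** Put $\kappa=2g-\ell\ge g$ and $q_*=\sqrt{2M/\kappa}$, so that $Y\asymp q_*^{3/2}e^{-\kappa q_*}$. With $q=t+1$,
$$\gamma^tw_t=\gamma^{-1}L^{-1/2}e^{-\kappa q_*}\,b_q,\qquad b_q=q\exp\Bigl(-\frac{\kappa(q-q_*)^2}{2q}\Bigr).$$

For $q\le2q_*$ we have $b_q\le2q_*\exp(-\kappa(q-q_*)^2/(4q_*))$. For $q>2q_*$ we have $b_q\le qe^{-\kappa q/8}$. Thus $\sum_qb_q=O(q_*^{3/2})$. Letting $\tau\to\infty$ gives $\Psi(S)=O(Y)$.

For the lower bound, suppose first that $\tau+1\ge q_*-\sqrt{q_*}$. Then $S_\tau$ includes every term with $q\in[q_*-2\sqrt{q_*},\,q_*-\sqrt{q_*}]$. There are $\Omega(\sqrt{q_*})$ such terms, each with $b_q=\Omega(q_*)$, so $S_\tau=\Omega(Y)$. Otherwise,
$$\gamma^\tau\ge e^{-gq_*+g\sqrt{q_*}}=\Omega(Y),$$
because $\kappa\ge g$. Hence $\Psi(S)\asymp Y$, which completes the proof. ∎

***The covering bound in Section 6.*** Apply Lemma A.5 with $L=1/\gamma$. By a union bound, $m$ sets of $D_t$-diameter less than $w_t/44$ cannot cover all action sequences. For this value of $L$, we have $\gamma^tD_t(a,a')\le\sum_i\gamma^i|a_i-a'_i|$. Some set in any cover therefore has diameter at least
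$$\gamma^tw_t/44\ge\gamma^{t/2}e^{-M/(t+1)}/44$$
in the discounted metric. Taking $t+1=\lceil\sqrt{2M/g}\,\rceil$ gives the lower bound $e^{-\sqrt{2gM}}/44$. ∎
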